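\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}

\title{A Short Proof of Tracking for Extended Hybrid Model Reference Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the tracking theorem of di~Bernardo, Montanaro, Ortega and Santini. The theorem concerns single-input piecewise affine plants and reference models in companion form, with positive input gains and a common quadratic Lyapunov function for the reference modes. One convex inequality covers all modes and all sliding motions. It yields two nonincreasing functions whose limits force the tracking error to zero. Neither Barbalat's lemma nor an invariance principle is used. The reference input need only be locally square integrable, and may be unbounded.
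\end{abstract}

\section{Introduction}
Adaptive control of piecewise affine (PWA) systems must cope with a plant that switches independently of the reference model and may slide along its switching surfaces. Extending \cite{DMS}, di~Bernardo, Montanaro, Ortega and Santini \cite{DMOS} proposed a switched adaptive law for this problem. Their main theorem states that, for systems in companion form whose reference modes share a quadratic Lyapunov function, the tracking error tends to zero. (Other laws, for multivariable plants, are studied in \cite{KB}.)

The proof in \cite{DMOS}, to whose arXiv version we refer throughout, follows six families of gain errors. It differentiates a Lyapunov function $V$ inside the cells and again on the sliding manifolds, and then appeals to nonsmooth Lyapunov theory and to Barbalat's lemma. The steps after the first differentiation can now be replaced by the LaSalle--Yoshizawa theorem for switched systems of Kamalapurkar et al.\ \cite{KRPTD}. Either route needs a further estimate. Barbalat's lemma requires uniform continuity in time, which is usually obtained by bounding in turn the reference state, the plant state, the control and the error velocity. The theorem of \cite{KRPTD} requires vector fields that are locally bounded uniformly in time. These estimates rely on a bounded reference input, which the statement in \cite{DMOS} does not assume.

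The purpose of this note is to remove that part of the argument. We keep a term of $\dot V$ that is discarded in \cite{DMOS}, and obtain
\[
\dot V\le -cE,\qquad \dot E\le V/c,
\]
where $E$ is a positive definite quadratic form in the tracking error and $c>0$ is a constant. Then $V$ and $V^2+c^2E^2$ are both nonincreasing. Hence $E$ has a limit, and that limit can only be zero. No stability theorem is invoked, and no bound on the states, the control or the reference input is needed.

Several ingredients are due to others. The function $V$ is that of \cite{DMOS}, written in the usual regressor notation \cite{NA}. The observation that a damping term makes the gain velocity square integrable goes back to Lin, Narendra and Valavani \cite{LN,NLV}. Passing a Lyapunov inequality to the convex hull of the modes is standard; see \cite{KRPTD}. The closest precedent for our last step is due to Karafyllis and Chaillet \cite[Theorem~2 and Example~1]{KC}, who deduce output convergence from a more general pair of inequalities by first proving a one-sided extension of Barbalat's lemma. What we add is the single inequality \eqref{key} for this switched loop, and the function $V^2+c^2E^2$, which makes such a lemma unnecessary. The latter is in the spirit of the constructions in \cite{MM}.

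\section{Problem statement and definitions}\label{sec:problem}
Let $\{\Omega_i\}_{i=0}^{M-1}$ and $\{\widehat\Omega_j\}_{j=0}^{\widehat M-1}$ be two partitions of $\R^n$ into Borel sets, for instance cells with smooth boundaries. The plant and the reference model are
\begin{align}
\dot x&=A_ix+Bu+B_i &&\text{if } x\in\Omega_i,\label{plant}\\
\dot{\widehat x}&=\widehat A_j\widehat x+\widehat Br+\widehat B_j &&\text{if } \widehat x\in\widehat\Omega_j,\label{model}
\end{align}
with scalar inputs $u$ and $r$. Both are in companion form. That is, the first $n-1$ rows of every $A_i$ and $\widehat A_j$ form the matrix $[\,0\;\;I_{n-1}\,]$, and
\[
B=be_n,\qquad \widehat B=\widehat be_n,\qquad B_i=b_ie_n,\qquad \widehat B_j=\widehat b_je_n,
\]
where $e_n=[\,0\,\cdots\,0\;\,1\,]^T$ and $b,\widehat b>0$. The controller does not know the coefficients of the plant.

As in \cite{DMOS}, the reference model is well posed and does not slide. Thus $\widehat x$ is a given locally absolutely continuous function on $[0,\infty)$ that satisfies \eqref{model} almost everywhere. Since $r^2$ will appear in the control, we take $r$ to be locally square integrable. This includes every piecewise continuous input, whatever its growth.

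We write $\sigma_k(t)$ and $\widehat\sigma_l(t)$ for the indicators of $x(t)\in\Omega_k$ and $\widehat x(t)\in\widehat\Omega_l$. The Euclidean norm is $|\cdot|$, and $\col$ stacks its arguments in a column. Finally, set
\[
x_e=\widehat x-x,\qquad w=\col(x,r),\qquad \xi=\col(x,1).
\]

\section{Control strategy}
\begin{assumption}\label{ass}
There is $P=P^T>0$ such that $Q_j:=-(P\widehat A_j+\widehat A_j^TP)$ is positive definite for every $j$.
\end{assumption}

Let $y_e=e_n^TPx_e$, and fix $\alpha,\beta,\rho>0$. The control law of \cite{DMOS} is
\begin{equation}\label{law}
\begin{split}
u={}&K_0x+K_Rr+K_{0A}\\
&+\sum_{k=1}^{M-1}\sigma_k\,(K_kx+K_{Ak})
+\sum_{l=1}^{\widehat M-1}\widehat\sigma_l\,(\widehat K_lx+\widehat K_{Al}),
\end{split}
\end{equation}
with the gains
\begin{equation}\label{gains}
\begin{aligned}
{}[\,K_0\;\;K_R\,]&=\alpha\int_0^t y_ew^T d\tau+\beta y_ew^T, &
K_{0A}&=\rho\int_0^t y_e\,d\tau,\\
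{}[\,K_k\;\;K_{Ak}\,]&=\rho\int_0^t\sigma_ky_e\xi^T d\tau, &
[\,\widehat K_l\;\;\widehat K_{Al}\,]&=\rho\int_0^t\widehat\sigma_ly_e\xi^T d\tau .
\end{aligned}
\end{equation}

The closed-loop state consists of $x$ and the integrals in \eqref{gains}. Freezing the plant mode $i$, both in \eqref{plant} and in the indicators $\sigma_k$, gives $M$ vector fields that are continuous in this state. A \emph{solution} is a locally absolutely continuous trajectory whose velocity is, at almost every time, a convex combination of these $M$ fields. Classical solutions and Filippov solutions, sliding or not, are all of this kind.

\begin{theorem}[cf.\ {\cite[Theorem~1]{DMOS}}]\label{main}
Let the plant, the reference model and the locally square integrable input $r$ be as in Section~\ref{sec:problem}, and let Assumption~\ref{ass} hold. For all $\alpha,\beta,\rho>0$ and every $x(0)$, the closed loop \eqref{plant}--\eqref{gains} has a solution. Every maximal solution is defined on $[0,\infty)$ and satisfies
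\[
\lim_{t\to\infty}x_e(t)=0,
\]
and its integrals in \eqref{gains} are bounded. If $r$ is bounded, then so are $x$, $u$ and all the gains.
\end{theorem}

\subsection*{Remarks}
\begin{itemize}
\item In \cite{DMOS} a switching gain acts only while its cell is occupied, and resumes from its previous value at each re-entry. The indicators in \eqref{law} and \eqref{gains} express exactly this rule. The hatted gains are switched by $\widehat x$ and indexed up to $\widehat M-1$, as in the remarks and the error equation of \cite{DMOS}. The statement there has the misprints $x$ and, in one sum, $M-1$.
\item The only result we quote is Filippov's existence theorem \cite[\S7]{F}. It says that if $f(t,z)$ is measurable, and is bounded on each compact set by an integrable function of $t$, then $\dot z=f(t,z)$ has a local Filippov solution from every initial point. It serves only to start and continue solutions.
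\end{itemize}

\section{Proof of stability}
Collect the signals that multiply the gains in one vector,
\[
\phi=\col\Bigl(\sqrt\alpha\,w,\ \sqrt\rho,\ (\sqrt\rho\,\sigma_k\xi)_{k\ge1},\ (\sqrt\rho\,\widehat\sigma_l\xi)_{l\ge1}\Bigr).
\]
Then \eqref{law} and \eqref{gains} say that $u=\phi^T\int_0^ty_e\phi\,d\tau+\beta y_e|w|^2$. In any pair of modes $(i,j)$, subtracting \eqref{plant} from \eqref{model} gives
\begin{align*}
\dot x_e-\widehat A_jx_e+Bu={}&[\,\widehat A_0-A_0\;\;\;\widehat B\,]\,w+(\widehat B_0-B_0)\\
&+\sum_{k\ge1}[\,A_0-A_k\;\;\;B_0-B_k\,]\,\sigma_k\xi\\
&+\sum_{l\ge1}[\,\widehat A_l-\widehat A_0\;\;\;\widehat B_l-\widehat B_0\,]\,\widehat\sigma_l\xi .
\end{align*}
The right-hand side is a constant matrix times $\phi$. By the companion form, only the last row of this matrix can be nonzero. The matrix is therefore $B\theta^T$ for a constant vector $\theta$ that does not depend on $(i,j)$. With $\psi=\theta-\int_0^ty_e\phi\,d\tau$, the closed loop in these modes becomes
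\begin{equation}\label{error}
\dot x_e=\widehat A_jx_e+B\bigl(\psi^T\phi-\beta y_e|w|^2\bigr),\qquad \dot\psi=-y_e\phi .
\end{equation}
We use $z=\col(x_e,\psi)$ as the state; this affine change of variables preserves convex combinations of velocities. Put
\[
E=x_e^TPx_e/b,\qquad V=E+|\psi|^2 .
\]

\subsection{Evaluation of $\dot V$}
Since $x_e^TPB=by_e$, the terms in $\psi$ cancel when $V$ is differentiated along \eqref{error}. Also, at most one $\sigma_k$ and one $\widehat\sigma_l$ are nonzero, so $|\phi|^2\le3\rho+(\alpha+2\rho)|w|^2$. These two facts give
\begin{align*}
-\dot V&=x_e^TQ_jx_e/b+2\beta\,y_e^2|w|^2,\\
E+|\dot\psi|^2&\le(E+3\rho y_e^2)+(\alpha+2\rho)\,y_e^2|w|^2 .
\end{align*}
Compare the right-hand sides term by term. The expression $E+3\rho y_e^2$ is a fixed quadratic form in $x_e$, the finitely many $Q_j$ are positive definite, and $\beta>0$. Hence there is a constant $c>0$, the same for all modes, states and times, such that
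\begin{equation}\label{key}
\dot V+cE+c|\dot\psi|^2\le0 .
\end{equation}
For fixed $z$, the left-hand side is a convex function of the velocity $\dot z$, because $\dot V=\nabla V(z)^T\dot z$ is linear in it. So \eqref{key} holds for every convex combination of the modal velocities, and thus almost everywhere along every solution.

\subsection{Stability of the closed-loop system}\label{sec:stab}
By \eqref{key}, $V$ is nonincreasing, so $z$ and the integrals in \eqref{gains} are bounded. On bounded sets of $(t,z)$, the fields \eqref{error} are bounded by a multiple of the integrable function $1+r^2$. Hence solutions exist locally, and a solution on a finite interval $[0,T)$ has a limit at $T$ from which it can be continued. Maximal solutions are therefore defined on $[0,\infty)$.

Along such a solution $V$ and $E$ are locally absolutely continuous. Almost everywhere, \eqref{key} gives $\dot V\le-cE$ and, on completing the square,
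\[
\dot E=\dot V-2\psi^T\dot\psi\le-c|\dot\psi|^2-2\psi^T\dot\psi\le|\psi|^2/c\le V/c .
\]
Consequently
\[
\frac{d}{dt}\bigl(V^2+c^2E^2\bigr)=2V\dot V+2c^2E\dot E\le-2cVE+2cEV=0 .
\]
The functions $V$ and $V^2+c^2E^2$ are nonnegative and nonincreasing, so both converge. Since $E\ge0$, it converges too. If its limit were positive, $\dot V\le-cE$ would eventually make $V$ negative. Thus $E\to0$, that is, $x_e\to0$.

Finally, let $r$ be bounded. The derivative of $\widehat x^TP\widehat x$ is $-\widehat x^TQ_j\widehat x+O(|\widehat x|)$, which is negative for large $|\widehat x|$, so $\widehat x$ is bounded. Then so are $x=\widehat x-x_e$, the gains \eqref{gains} and the control \eqref{law}. \hfill$\Box$

\subsection*{Remark}
The estimate $\dot V\le-cE$, which is all that is retained in \cite{DMOS}, does not suffice when $r$ is unbounded. It also holds for $\beta=0$, and in that case tracking can fail. The following example shows this; it is not part of the proof.

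Take the scalar single-mode systems $\dot x=-x+u$ and $\dot{\widehat x}=-\widehat x+r$, both starting at $0$, with $P=\alpha=\rho=1$ and $\beta=0$. Then $\phi=\col(x,r,1)$, $z(0)=\col(0,0,1,0)$, $\dot V=-2x_e^2$, and
\[
\dot z=Gz,\qquad G=\begin{bmatrix}-1&\phi^T\\-\phi&0\end{bmatrix},\qquad G+G^T\le0 .
\]
For $k\ge0$ let $\varepsilon_k=2^{-k}/48$. Set $r=2\pi/\varepsilon_k$ on $[2k,2k+\varepsilon_k]$ and $r=0$ elsewhere. Then $|\widehat x|\le2\pi\sum_{m\ge0}e^{-m}<10$ and $|z|\le1$, so $|x|\le11$. Put $\vartheta=\int_0^tr\,d\tau$ and $z_*=\col(\sin\vartheta,0,\cos\vartheta,0)$. We have $z_*(0)=z(0)$ and, with $G$ evaluated along the actual solution,
\[
\dot z_*-Gz_*=\sin\vartheta\,\col(1,x,0,1).
\]
This vector vanishes between the pulses and has norm below $12$ during them. The forward transition matrices of $G$ have norm at most one, so $|z-z_*|\le12\sum_k\varepsilon_k=1/2$. Hence $x_e(2k+\varepsilon_k/4)\ge1/2$ for every $k$.

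\section{Conclusions}
For PWA systems in companion form satisfying Assumption~\ref{ass}, the tracking theorem of \cite{DMOS} follows from inequality \eqref{key} and the convergence of bounded monotone functions. Convexity accounts for sliding. The proportional part of the adaptation, already present in the controller, takes the place of the uniform continuity argument. For this reason the proof applies to every locally square integrable reference input.

\begin{thebibliography}{10}

\bibitem{DMS}
M.~di~Bernardo, U.~Montanaro and S.~Santini.
Hybrid model reference adaptive control of piecewise affine systems.
\emph{IEEE Trans.\ Automat.\ Control}, 58:304--316, 2013.

\bibitem{DMOS}
M.~di~Bernardo, U.~Montanaro, R.~Ortega and S.~Santini.
Extended hybrid model reference adaptive control of piecewise affine systems.
\emph{Nonlinear Analysis: Hybrid Systems}, 21:11--21, 2016. arXiv:1505.04939.

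\bibitem{KB}
S.~Kersting and M.~Buss.
Direct and indirect model reference adaptive control for multivariable piecewise affine systems.
\emph{IEEE Trans.\ Automat.\ Control}, 62:5634--5649, 2017.

\bibitem{KRPTD}
R.~Kamalapurkar, J.~A.~Rosenfeld, A.~Parikh, A.~R.~Teel and W.~E.~Dixon.
Invariance-like results for nonautonomous switched systems.
\emph{IEEE Trans.\ Automat.\ Control}, 64:614--627, 2019. arXiv:1609.05880.

\bibitem{NA}
K.~S.~Narendra and A.~M.~Annaswamy.
\emph{Stable Adaptive Systems}. Prentice Hall, 1989.

\bibitem{LN}
Y.-H.~Lin and K.~S.~Narendra.
A new error model for adaptive systems.
\emph{IEEE Trans.\ Automat.\ Control}, 25:585--587, 1980.

\bibitem{NLV}
K.~S.~Narendra, Y.-H.~Lin and L.~S.~Valavani.
Stable adaptive controller design, part II: Proof of stability.
\emph{IEEE Trans.\ Automat.\ Control}, 25:440--448, 1980.

\bibitem{KC}
I.~Karafyllis and A.~Chaillet.
Lyapunov conditions for uniform asymptotic output stability and a relaxation of Barb\u{a}lat's lemma.
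\emph{Automatica}, 132:109792, 2021. arXiv:2012.07607.

\bibitem{MM}
M.~Malisoff and F.~Mazenc.
\emph{Constructions of Strict Lyapunov Functions}. Springer, 2009.

\bibitem{F}
A.~F.~Filippov.
\emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\end{thebibliography}

\end{document}
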